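# Computing the Global Group Bridge Estimator in the Cox Model with Gaussian Covariates: A Threshold at Sparsity $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of the group bridge concerns the global minimizer of a nonconvex criterion, whereas its algorithms return local minimizers. We study when the global minimizer itself can be computed. The setting is a Cox model with well-conditioned Gaussian covariates, independent censoring, a coefficient vector of bounded norm, and groups of bounded size and overlap. There may be far more covariates than subjects. Suppose that at most $n^{1/2-\varepsilon}$ coefficients are nonzero, that they do not form large correlated clusters, and that the penalty lies between the usual high-dimensional level and $n^{o(1)}$ times that level. We prove that local search then finds the global minimizer in polynomial time, including its exact set of groups and variables, with probability tending to one. No lower bound on the nonzero coefficients is needed. With a logarithmically larger penalty, the same holds for best subset selection. The exponent $1/2$ is sharp for this class. If $n^{1/2+\varepsilon}$ nonzero coefficients are allowed, or if the cluster condition is dropped, no polynomial-time algorithm succeeds on data drawn from the model unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

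*Key words and phrases:* Best subset selection, bi-level selection, computational complexity, Cox regression, global minimizer, group bridge penalty, isolation lemma.

## 1. Introduction

Nonconvex penalties are attractive for selection because their global minimizers behave well under weak design conditions. The group bridge of Huang et al. (2009) selects both groups and variables within groups. Huang et al. (2014) adapted it to the Cox model with $d$ covariates, $d^4/n\to0$, and proved that the global minimizer selects groups consistently. They also observed that their algorithm reaches only a local minimizer, which depends on the starting value. The estimator that is analyzed therefore need not be the one that is computed. See Huang, Breheny, and Ma (2012) for a review of related methods.

In the worst case this gap cannot be closed. Bridge regression and many related problems are NP-hard (Chen et al. (2014); Chen et al. (2017)). These results use adversarial data, and the hardness result of Zhang, Wainwright, and Jordan (2014) uses an ill-conditioned design.

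The positive results known to us take one of three forms.

- *Strong signals.* If every nonzero coefficient is well above the selection threshold, an algorithm can find the true model; see Fan, Xue, and Zou (2014) and Zhu et al. (2020).
- *Mild nonconvexity.* If the curvature of the loss dominates the concavity of the penalty, sparse local solutions are unique or statistically equivalent; see Zhang and Zhang (2012) and Loh and Wainwright (2015). This condition fails for bridge and $\ell_0$ penalties.
- *Exact structure.* Subset selection is tractable for certain sparse design matrices (Del Pia, Dey, and Weismantel (2020)). A sampled Gaussian design has no such structure.

These results leave out the case in which many effects lie near the selection threshold. The global minimizer then need not select the true model. Whether it keeps one group depends, through chance correlations in the sample, on which other groups it keeps.

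We settle this case for a class of Gaussian designs. Let $s$ be the number of nonzero coefficients. If $s\le n^{1/2-\varepsilon}$ and the signals do not form large correlated clusters, then among points with a reasonably small criterion value, only the global minimizer resists all changes to a bounded number of coordinates (Theorem 1). Local search therefore finds it (Theorem 2). The cluster condition holds for every support when the groups are disjoint and independent. It holds for most supports under any well-conditioned covariance when $d$ exceeds a suitable power of $n$. Neither restriction can be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

The proof uses the randomness of the sample to show that few selection decisions are close to a tie. This is a continuous version, for partial likelihood, of the isolation lemmas of Mulmuley, Vazirani, and Vazirani (1987) and Beier and Vöcking (2006). Cox (2020) gave a qualitative uniqueness result of this kind. We also borrow three other ideas: generic supports from Candès and Plan (2009), the splitting of a sparse signal into small correlated components from Jin, Zhang, and Zhang (2014), and local search over several coordinates as in Hazimeh and Mazumder (2020). In the Cox model, the risk sets couple even independent covariates. We remove this coupling by using the homogeneity of the bridge penalty.

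Section 2 gives the model, the theorems and the algorithm. Section 3 discusses limitations, and the Appendix contains the proofs.

## 2. Global Minimization with the Group Bridge Penalty

### 2.1. Model and estimator

We observe $n$ independent copies $(Z_i,T_i,\delta_i)$ of $(Z,T,\delta)$, where $Z\in\mathbb R^d$, $T=\min(\widetilde T,\widetilde C)$ and $\delta=I(\widetilde T\le \widetilde C)$. Given $Z$, the failure time $\widetilde T$ has hazard $h_0(t)e^{\beta_0'Z}$. Put $H_0(t)=\int_0^th_0$ and $Y_i(t)=I(T_i\ge t)$. For possibly overlapping groups $A_1,\dots,A_J$, the criterion is

$$
G_n(\beta)=l_n(\beta)+\lambda_n\sum_{j=1}^Jc_j\|\beta_{A_j}\|_1^\gamma,\qquad
l_n(\beta)=\sum_{i=1}^n\delta_i\log\sum_{k=1}^nY_k(T_i)e^{\beta'(Z_k-Z_i)}. \tag{2.1}
$$

Here $\gamma\in[0,1)$ is fixed and $0^0=0$. Singleton groups give the bridge, and with $\gamma=0$ they give penalized best subset selection.

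Write $\|\cdot\|$ for the Euclidean norm, $S$ for the support of $\beta_0$, $s=\max(1,|S|)$ and $\ell=\log(nd)$. We parametrize the nonrandom penalty level as
$$\lambda_n=n^{\gamma/2}\kappa^{2-\gamma},$$
so that the selection threshold for a coefficient is of order $\kappa/\sqrt n$.

Let $\Sigma=\mathrm{Cov}(Z)$. Define a graph $\Gamma$ on $\{1,\dots,d\}$ by joining $j\ne k$ if they share a group or if $|\Sigma_{jk}|>n^{-1/2}$. Unless stated otherwise, "connected" refers to $\Gamma$.

### 2.2. Asymptotic properties

Fix $K\ge2$, an integer $R\ge K$ and $\varepsilon\in(0,1/10)$. The model may otherwise change with $n$. The constants $C_0$ and $B$ below are sufficiently large and depend only on $K$ and $\gamma$.

(C1) $Z\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\|\beta_0\|\le K$.

(C2) $\widetilde C$ is independent of $(Z,\widetilde T)$, $\widetilde C\le\tau$, $\Pr(\widetilde C=\tau)\ge1/K$, and $1/K\le H_0(\tau)\le K$.

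(C3) $|A_j|\le K$ and $1\le c_j\le K$ for all $j$. Each variable lies in at least one and at most $K$ groups.

(C4) $\kappa=n^{o(1)}$. Also $\kappa\ge C_0\sqrt\ell$ if $\gamma>0$, and $\kappa\ge C_0\ell$ if $\gamma=0$.

(C5) $s\le n^{1/2-\varepsilon}$.

(C6) Every connected set $V$ with $|V|>R$ satisfies $|V\cap S|<|V|/B$.

Condition (C4) allows $\log d=n^{o(1)}$. The nonzero coefficients may be above, below or exactly at the threshold.

For $0\le\zeta\le1$, call $\beta$ *$\zeta$-stable* if

1. $G_n(\beta)\le G_n(\beta_0)+n^{(1-\varepsilon)/2}$;
2. no change of $\beta$ on a connected set of at most $R$ coordinates lowers $G_n$ by more than $\zeta$;
3. $|\sqrt n\beta_k|^\gamma\ge\zeta$ whenever $\beta_k\neq0$.

The first requirement is met by a thresholded Lasso estimate, and hence by every descent path started there. The third is void when $\zeta=0$.

**Theorem 1.** *Under* (C1)–(C6), *the following hold with probability tending to one.*

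(i) *$G_n$ has a unique global minimizer $\widehat\beta$ on $\mathbb R^d$, and $\|\widehat\beta-\beta_0\|\le C\kappa\sqrt{s/n}$, where $C=C(K,\gamma)$.*

(ii) *For all $\zeta\in[0,1]$, every $\zeta$-stable $\beta$ satisfies $\|\beta-\widehat\beta\|\le\sqrt\zeta$. In particular, $\widehat\beta$ is the only $0$-stable point.*

Suppose the groups are disjoint and mutually independent, with any correlation within groups that (C1) permits. Every connected set then lies in one group, so (C6) holds for every $S$. Theorem 1 then says that a point of the sublevel set which is optimal in each group separately is globally optimal. For other designs, (C6) holds for most supports.

**Proposition 1.** *Assume* (C3) *and $d\to\infty$, and let $\Delta$ be the maximal degree of $\Gamma$. Draw $g$ groups independently and uniformly, where $g(\Delta+1)^{BK}\le d^{1-\iota}$ for a fixed $\iota>0$. If $R\ge4BK/\iota$, then with probability tending to one,* (C6) *holds for every $S$ contained in the union of these groups.*

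For geometrically decaying correlations, $\Delta=O(\log n)$. Under (C1) and (C3) we always have $\Delta\le K^2(n+1)$. Thus the proposition covers every $\Sigma$ in (C1) once $d$ exceeds a fixed power of $n$ and $g\le\sqrt n$.

### 2.3. Computation

Let $\eta=n^{-D}$ for a constant $D$, and work on the grid $(\eta/\sqrt n)\mathbb Z^d$. The algorithm does not use $\Sigma$.

*Step 1.* Minimize the convex function $l_n(\beta)+\kappa\sqrt n\|\beta\|_1$ to within $1$. Set to zero the coordinates smaller than $\kappa/\sqrt n$ in absolute value, and round the others toward zero onto the grid.

*Step 2.* Search for at most $R$ coordinates, and new grid values for them in $[-\sqrt n,\sqrt n]$, that lower $G_n$ by at least $\eta$. If there is such a change, make it.

*Step 3.* Repeat Step 2 until no such change exists.

*Step 4.* Set to zero the coordinates smaller than $n^{-3/2}/2$ in absolute value, and return the result $\widetilde\beta$.

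**Theorem 2.** *Assume* (C1)–(C6). *For each $A>0$ there is a $D$ such that, with probability tending to one, the algorithm stops in time polynomial in $n$ and $d$, and*
$$
\operatorname{supp}\widetilde\beta=\operatorname{supp}\widehat\beta,\qquad\|\widetilde\beta-\widehat\beta\|\le n^{-A},\qquad G_n(\widetilde\beta)\le G_n(\widehat\beta)+n^{-A}.
$$

Only connected sets need to be examined in Step 2. For disjoint independent groups, it is therefore enough to update one group at a time.

### 2.4. Limits of computation

Take singleton groups, $c_j=1$, $h_0=1$, $\widetilde C=\tau=1$ and $\kappa=\log^2n$. Consider two families of models that satisfy (C1)–(C4) for large $n$.

- Family (a) has $s=d\le n^{1/2+\varepsilon}$ and $|\Sigma_{jk}|\le n^{-1/2}$ for all $j\neq k$. Here $\Gamma$ has no edges, so only (C5) is relaxed.
- Family (b) has $s=d\le n^{\varepsilon}$ and at most three nonzero off-diagonal entries in each row of $\Sigma$. Here only (C6) is dropped, and $d^4/n\to0$.

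An algorithm may be randomized, and it reads the data to polynomially many bits.

**Theorem 3.** *For each $\gamma\in[0,1)$ there is a $c_*>0$ with the following property. Fix either family. Suppose that for all large $n$ and every model in the family, a polynomial-time algorithm returns, with probability at least $2/3$, a vector $\beta$ with*
$$G_n(\beta)\le\inf G_n+c_*s\kappa^2 .$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if the algorithm is also given $\Sigma$ and $\beta_0$.*

Among models whose off-diagonal covariances are at most $n^{-1/2}$, the problem thus changes at $s=n^{1/2}$. Below this exponent, the minimum can be found to any polynomial accuracy. Above it, even an error of order $\kappa^2$ per variable is out of reach.

## 3. Concluding Remarks

Under (C1)–(C6), every statement about the model selected by the global group bridge minimizer applies to a computable estimator. The running time in Theorem 2 is a polynomial of high degree, and we have not tried to optimize it. The theorem concerns one nonrandom penalty level. It does not assert that the reweighted algorithm of Huang et al. (2014) reaches a stable point.

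Gaussian covariates and independent censoring give the exact formula (A.1) below, and other designs would need a substitute for it. The hard instances in family (a) have small but nonzero correlations. We do not know whether the problem is hard for $s\gg\sqrt n$ when $\Sigma$ is exactly the identity.

## Appendix: Proofs

Throughout, $n$ is large. The constants $c,C>0$ depend only on $K$ and $\gamma$, while $c_R,C_R$ may also depend on $R$. The symbol $\omega$ denotes a deterministic sequence of size $n^{o(1)}$. All of these may change from line to line. A vector $z_V$ is $z$ with its coordinates outside $V$ set to zero.

Rescale by $u=\sqrt n\beta$ and $u_0=\sqrt n\beta_0$. Then (2.1) becomes $G=L+P$, where
$$L(u)=l_n(u/\sqrt n),\qquad P(u)=\kappa^{2-\gamma}\sum_jc_j\|u_{A_j}\|_1^\gamma .$$
The penalty $P$ is subadditive, nondecreasing in each $|u_k|$, and positively homogeneous of degree $\gamma$. Put
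$$M_n=n^{(1-\varepsilon)/2},\qquad\mathcal B=\{u:\|u-u_0\|_1\le n^{1/2-\varepsilon/4}\}.$$

Let $p_{ik}(u)\propto Y_k(T_i)e^{\beta'Z_k}$ be the probability weights on the risk set at $T_i$, and define
$$\pi(u)=\frac1n\sum_i\delta_i\sum_kp_{ik}(u)(1-\delta_k)\in[0,1].$$
As usual, $S^{(k)}(\beta,t)=n^{-1}\sum_iY_i(t)Z_i^{\otimes k}e^{\beta'Z_i}$, and $s^{(k)}$ is its expectation.

### A.1. The partial likelihood

Let $w=\Sigma\beta_0$, $\sigma^2=\beta_0'\Sigma\beta_0$, $F(t)=\Pr(T\le t,\delta=1)$ and $a=F(\tau)\ge c$. With $X\sim N(0,1)$, set
$$\psi_t(y)=\log E\exp\{-H_0(t)e^{\sigma X+y}\},\qquad\Psi(y)=\int\psi_t(y)\,dF(t).$$
A Gaussian change of measure gives
$$s^{(0)}(\beta,t)=\Pr(\widetilde C\ge t)\exp\{\beta'\Sigma\beta/2+\psi_t(w'\beta)\}.$$
Hence the population loss $\bar l(\beta)=-\beta'E(\delta Z)+\int\log s^{(0)}(\beta,t)\,dF(t)$ satisfies
$$\nabla^2\bar l(\beta)=a\Sigma+\Psi''(w'\beta)ww'. \tag{A.1}$$

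By Prékopa's theorem, $\psi_t$ is concave. Also, $1+\sigma^2\psi_t''(y)$ is the variance of the density proportional to $\exp\{-x^2/2-H_0(t)e^{\sigma x+y}\}$. All these quantities are smooth in $(H_0(t),\sigma,y)$. By compactness, for $|y-\sigma^2|\le1$,
$$-C\le\Psi''(y)\le0,\qquad a+\sigma^2\Psi''(y)\ge c. \tag{A.2}$$
Since $ww'\preceq\sigma^2\Sigma$, the matrix (A.1) lies between $c\Sigma$ and $a\Sigma$ for $\sqrt n\beta\in\mathcal B$. Put $W(u)=\nabla^2L(u)-\nabla^2\bar l(u/\sqrt n)$.

**Lemma 1.** *Under* (C1)–(C5), *the following hold on an event $\mathcal E$ whose probability tends to one.*

(a) *$\max_{i,k}|Z_{ik}|\le C\sqrt\ell$ and $\|\nabla L(u_0)\|_\infty\le C\sqrt\ell$. For all $b$, $\;n^{-1}\sum_i|b'Z_i|\le C(\|b\|+\sqrt{\ell/n}\,\|b\|_1)$.*

(b) *If $\|v\|_1\le c\sqrt{n/\ell}\,\|v\|$, then*
$$\mathcal D(v):=L(u_0+v)-L(u_0)-\nabla L(u_0)'v\ge c\min(\|v\|^2,\sqrt n\|v\|).$$

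(c) *For $u\in\mathcal B$, all entries of $W(u)$ and of $W(u)\beta_0$ are at most $\omega/\sqrt n$ in absolute value.*

(d) *$\pi(u)\ge c$ on $\mathcal B$.*

**Proof.** (a) The first bound is standard. The third follows from the Gaussian upper bound on sparse eigenvalues of order $\lfloor n/\ell\rfloor$, after splitting $b$ into blocks of that size in decreasing order of magnitude.

The $k$th coordinate of $\nabla L(u_0)$ is the terminal value of a martingale. Its jumps are at most $C\sqrt{\ell/n}$, and its predictable variation is at most $Kn^{-1}\sum_iZ_{ik}^2e^{\beta_0'Z_i}$. With probability tending to one, the latter is at most $C$ for all $k$, by Cauchy–Schwarz and $\ell=n^{o(1)}$. The martingale Bernstein inequality and a union bound give the second claim.

(b) Put $b=v/\sqrt n$, $m_i=\sum_kp_{ik}(u_0)b'Z_k$ and $f(y)=e^y-1-y\ge0$. Then
$$\mathcal D(v)=\sum_i\delta_i\log\Big\{1+\sum_kp_{ik}(u_0)f(b'Z_k-m_i)\Big\}.$$
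Let $I=\{k:T_k=\tau,\ \beta_0'Z_k\ge-1\}$. With probability tending to one, there are at least $cn$ failures, $p_{ik}(u_0)\ge c/n$ for $k\in I$, and at least $cn$ of the pairs $\{2k-1,2k\}$ lie in $I$.

We use the small-ball argument of Mendelson (2015). Fix $c_1,c_2>0$ and consider the cone $\|b\|_1\le c_2\sqrt{n/\ell}\,\|b\|$. By Gaussian anticoncentration, symmetrization, contraction and bounded differences, the proportion of pairs with $|b'(Z_{2k}-Z_{2k-1})|\le c_1\|b\|$ is at most $Cc_1+Cc_2/c_1+o_p(1)$, uniformly on this cone.

Choose $c_1$ small and then $c_2$ small. For every $m_i$, at least $cn$ members of $I$ then satisfy $|b'Z_k-m_i|\ge c_1\|b\|/2$. Thus $\mathcal D(v)\ge cn\|b\|^2$ when $\|b\|\le1$. Convexity gives the claim when $\|b\|>1$.

(c) Treat $\beta_0'Z$ as one more coordinate of $Z$, and let $k_0=\lceil4/\varepsilon\rceil$. Let $\Pi$ range over monomials of degree at most $k_0+2$ in these coordinates. Truncate at $\max_k|Z_k|\le C\sqrt\ell$ and $|\beta_0'Z|\le C\sqrt{\log n}$. The variables $Y(t)\Pi e^{\beta_0'Z}$ are then bounded by $\omega$, and their means change by $O(1/n)$. The sets $\{T\ge t\}$ form a VC class. Therefore all their empirical means are within $\omega/\sqrt n$ of their expectations, uniformly in $t$ and $\Pi$.

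Now expand $e^{(\beta-\beta_0)'Z}$ to order $k_0$. Because $\|\beta-\beta_0\|_1\le n^{-\varepsilon/4}$, the remainder contributes at most $\omega/n$, both in the sample and in expectation. Hence $S^{(k)}-s^{(k)}$ has entries at most $\omega/\sqrt n$ for $k=0,1,2$, uniformly in $t\le\tau$ and on $\mathcal B$. Since $s^{(0)}\ge c$, the same holds for the difference between the risk-set covariance and $\Sigma+\psi_t''(w'\beta)ww'$, including the extra coordinate.

Finally, $\nabla^2L$ is the integral of the risk-set covariance against the empirical version of $F$. The function $t\mapsto\psi_t''(w'\beta)$ has uniformly bounded variation. Integration by parts shows that replacing the empirical version by $F$ costs $O_p(n^{-1/2})$.

(d) On $\mathcal B$, $\max_i|(\beta-\beta_0)'Z_i|=o(1)$. The subjects censored at $\tau$ therefore carry a fixed share of the weight of every risk set. ∎

From now on we work on $\mathcal E$, except when computing probabilities. Define
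$$\theta(u)=1-\{\Psi'(w'u/\sqrt n)-\Psi'(\sigma^2)\}/a,$$
and define $r(u)$ by
$$\nabla L(u)=a\Sigma\{u-\theta(u)u_0\}+r(u). \tag{A.3}$$
The Jacobian of $r$ is $W$, and $r(u_0)=\nabla L(u_0)$. Thus $\|r\|_\infty\le C\sqrt\ell$ on $\mathcal B$. Since $\Psi''\le0$, for $u,u+z\in\mathcal B$ we also have
$$L(u+z)\le L(u)+\nabla L(u)'z+\frac a2z'\Sigma z+\frac{\omega}{\sqrt n}\|z\|_1^2. \tag{A.4}$$

**Lemma 2.** *Let $s\kappa^2\le M\le M_n$. If $G(u)\le G(u_0)+M$, then $v=u-u_0$ satisfies $\|v\|^2\le CM$ and $\|v\|_1\le CM/\kappa$.*

**Proof.** Assume $v\ne0$. Put $Q=P(v)$ and $x=\|v\|/\sqrt n$. Let $Q_S$ be the part of $Q$ that comes from groups meeting $S$. Hölder's inequality gives $Q_S\le C(s\kappa^2)^{1-\gamma/2}\|v\|^\gamma$, and subadditivity gives $P(u)-P(u_0)\ge Q-2Q_S$. Therefore
$$Q\le2Q_S+M+L(u_0)-L(u),\qquad \mathcal D(v)+Q\le2Q_S+M+C\sqrt\ell\,\|v\|_1. \tag{A.5}$$

Let $q=KQ\kappa^{\gamma-2}\ge\sum_k|v_k|^\gamma$. Splitting the coordinates at any level $t>0$ gives
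$$\|v\|_1\le qt^{1-\gamma}+(qt^{-\gamma})^{1/2}\|v\|.$$
The choices $t=\kappa$ and $t=x\sqrt\ell$ yield
$$\|v\|_1\le\frac{C(Q+\|v\|^2)}\kappa,\qquad\sqrt\ell\,\|v\|_1\le(\xi+\sqrt\xi)nx,\qquad\xi:=\frac{KQ}{nx^\gamma}\Big(\frac{\sqrt\ell}\kappa\Big)^{2-\gamma}. \tag{A.6}$$
In particular, Lemma 1(b) applies whenever $\xi$ is small.

*Case $x\le1$.* If $Q\le\|v\|^2$, then $\xi$ is small for large $C_0$, so $\mathcal D(v)\ge c\|v\|^2$. Otherwise we use $\mathcal D(v)\ge0$. In both cases $\mathcal D(v)+Q\ge c(Q+\|v\|^2)$. Now (A.5), the first bound in (A.6), and Young's inequality applied to $Q_S$ give $Q+\|v\|^2\le CM$. Both claims follow.

*Case $x>1$.* It suffices to show that $\xi$ is small. Indeed, (A.5) and (A.6) then give $cnx\le o(nx)+C(\xi+\sqrt\xi)nx$, which is impossible.

By convexity, $L(u_0)\le L(0)+\nabla L(u_0)'u_0\le L(0)+n$. If $\gamma=0$, then $L\ge0$ and $L(0)\le n\log n$ give $Q\le Cn\log n$. So $\xi$ is small by (C4).

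Suppose $\gamma>0$. Order the subjects by $T_i$ and give subject $i$ the label $\lfloor\beta'Z_i\rfloor$. Let $n_i$ count the subjects $k\ge i$ with the same label as $i$. Then $l_n(\beta)\ge\sum_i\delta_i(\log n_i-1)$, so
$$L(0)-L(u)\le n+\sum_{i=1}^n\log\frac{n-i+1}{n_i}.$$
The sum is the logarithm of a multinomial coefficient, so it is at most $n$ times the empirical entropy of the labels. A distribution on $\mathbb Z$ with mean absolute value $m$ has entropy at most $C+\log(1+m)$. Here $m\le Cx(1+\xi)$, by Lemma 1(a) and (A.6).

By (A.5), $Q\le Cn\{x^\gamma+\log(1+\xi)\}$. Hence $\xi\le CC_0^{\gamma-2}\{1+\log(1+\xi)\}$, and $\xi$ is small. ∎

Since $G$ is lower semicontinuous, global minimizers exist. Each is $0$-stable, and each satisfies the bound in Theorem 1(i).

### A.2. The structure of stable points

We call a point stable if it is $\zeta$-stable for some $\zeta\in[0,1]$. By Lemma 2, stable points remain in $\mathcal B$ after any change of $\ell_1$ size $n^{o(1)}$.

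**Lemma 3.** *Let $u,u^*$ be stable, and put $x=u-\theta(u)u_0$ and $U=S\cup\operatorname{supp}u\cup\operatorname{supp}u^*$.*

(a) *$\|\nabla L(u)\|_\infty\le C\kappa$.*

(b) *Every connected component $V$ of $U$ has $|V|\le R$ and $\|x_V\|\le C\sqrt R\,\kappa$.*

(c) *There is a nonrandom set $\mathcal N\supseteq S$ with $|\mathcal N|\le C_Rs$ that contains the support of every stable point.*

**Proof.** We test stability with three changes, using (A.4) each time.

First, adding $\pm\kappa$ to one coordinate raises $P$ by at most $C\kappa^2$. This gives (a).

Second, suppose that a group has norm $y=\|u_{A_j}\|_1\in(0,\kappa]$. Deleting it gives $\kappa^{2-\gamma}y^\gamma\le C\kappa y+\zeta$. Since $\zeta\le y^\gamma$ and $\kappa\to\infty$,
$$u_{A_j}\ne0\quad\Longrightarrow\quad\|u_{A_j}\|_1\ge c\kappa. \tag{A.7}$$

Third, moving $u_k$ toward zero by $\min(1,|u_k|)$ does not raise $P$. Hence
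$$u_k\nabla_kL(u)\le C(1+|u_k|). \tag{A.8}$$

Lemma 2 gives $|\theta(u)-1|\le C\sqrt{M_n/n}$. Since $\|u_0\|_1\le K\sqrt{sn}$, it follows that $\|x\|_1\le CM_n$. Covariances between different components of $U$ are at most $n^{-1/2}$. So (A.3) gives
$$|a(\Sigma x_V)_k-\nabla_kL(u)|\le C\sqrt\ell,\qquad k\in V.$$
Multiply by $x_k$ and sum over $V$. Use (a) on $S$, and use (A.8) off $S$, where $x_k=u_k$. This yields
$$\|x_V\|^2\le C\kappa^2|V\cap S|+C\ell|V|. \tag{A.9}$$

Consider a group containing a point of $V\cap\operatorname{supp}u$. Its intersection with $U$ lies in $V$. It either meets $V\cap S$ or, by (A.7), carries at least $c\kappa^2$ of $\|x_V\|^2$. By (C3),
$$|V\cap\operatorname{supp}u|\le C|V\cap S|+C\|x_V\|^2/\kappa^2. \tag{A.10}$$
The same two inequalities hold for $u^*$. For large $C_0$, they combine to give $|V|\le C_1|V\cap S|$, where $C_1$ depends only on $K$ and $\gamma$. Take $B\ge C_1$. Then (C6) gives $|V|\le R$, and (A.9) completes (b).

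For (c), define $\Gamma_0$ as $\Gamma$ was defined, with a small constant $\eta_0$ in place of $n^{-1/2}$. Take $u^*=u$, and suppose that a $\Gamma_0$-component $V_0$ of $U$ misses $S$. It lies in a $\Gamma$-component $V$, and $\|x_V\|_1\le CR\kappa$ by (b). The derivation of (A.9) now gives
$$\|x_{V_0}\|^2\le C(\ell+\eta_0^2R^2\kappa^2)|V_0|.$$
Inequality (A.10) also holds for $V_0$. For large $C_0$ and $\eta_0=c/R$, it gives $|V_0|\le|V_0|/2$, a contradiction.

Thus $\operatorname{supp}u$ lies within $R$ steps of $S$ in $\Gamma_0$. Let $\mathcal N$ be this neighborhood. The degrees of $\Gamma_0$ are at most $K^2/\eta_0^2+K^2$, so $|\mathcal N|\le C_Rs$. ∎

### A.3. Isolation of the minimizer

Fix a coordinate $k$. Shift the data by replacing $Z_{ik}$ with $Z_{ik}+t\delta_i/\sqrt n$ for all $i$. Write $G_t$ and $\pi_t$ for the resulting functions. Direct differentiation gives
$$\partial_tG_t(u)=-u_k\pi_t(u),\qquad0\le\partial_t^2G_t(u)\le u_k^2/n. \tag{A.11}$$
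These shifts partition the data sets with at least one failure into lines.

**Lemma 4.** *Suppose that an event meets every unit interval of every such line in Lebesgue measure at most $p$, and contains no data set without failures. Then its probability is at most $Cp$.*

**Proof.** Let $f$ be the conditional density of the position on the line. Summing $\sup f$ over unit intervals bounds the conditional probability of the event by $p(1+\int|f'|)$. The expectation of $\int|f'|$ is the mean absolute value of the score of the shift, which is
$$n^{-1/2}\sum_i\delta_i\big[-(\Sigma^{-1}Z_i)_k+\beta_{0k}\{1-H_0(T_i)e^{\beta_0'Z_i}\}\big].$$
The summands are independent with mean zero and bounded variance. So this expectation is at most $C$. ∎

**Lemma 5.** *There are random variables $\Theta_k\ge1$ with $\Pr(\Theta_k>y)\le C\kappa^2/y$ for all $y>0$, such that the following holds on $\mathcal E$. Let $u^*$ be a global minimizer. Let $z$ be supported on a nonempty set $V$ with $|V|\le R$, and let $\|z\|\le\kappa^{3/2}$. Then*
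$$G(u^*+z)-G(u^*)\ge c_R\|z\|^2/\Theta_V,\qquad\Theta_V:=\sum_{k\in V}\Theta_k .$$

**Proof.** Let $\mathcal B_k=\{u\in\mathcal B:|u_k|\le2\kappa^2\}$. If this set is empty, or if there are no failures, put $\Theta_k=1$. Otherwise let $m(t)=\min_{\mathcal B_k}G_t$.

By (A.11), $m$ is $2\kappa^2$-Lipschitz and $m(t)-t^2/2$ is concave. Hence $\nu=dt-m''$ is a nonnegative measure, and $\nu(I)\le|I|+4\kappa^2$ for every interval $I$. Define
$$\nu^*(t)=\sup_{h>0}\nu([t-h,t+h])/h,\qquad\Theta_k=4\nu^*(0)+2 .$$
Values $h>\kappa^2$ contribute at most $6$ to the supremum. By the Hardy–Littlewood weak-type inequality, $\{\nu^*>y\}$ therefore meets each unit interval in measure at most $C\kappa^2/y$. Lemma 4 gives the tail bound for $\Theta_k$.

If $\nu^*(0)<\infty$, then $m$ is differentiable at $0$ and
$$m(h)\ge m(0)+m'(0)h-\nu^*(0)h^2\quad\text{for all }h.$$
Suppose $u^*\in\mathcal B_k$. Then $G_h(u^*)\ge m(h)$ with equality at $h=0$, so $m'(0)=-u_k^*\pi(u^*)$. For any $u\in\mathcal B_k$, (A.11) gives $m(h)\le G(u)-hu_k\pi(u)+h^2/2$. Combining these bounds and optimizing over $h$, we obtain
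$$G(u)-G(u^*)\ge\{u_k\pi(u)-u_k^*\pi(u^*)\}^2/\Theta_k. \tag{A.12}$$

Write $z=z^{(1)}+z^{(2)}$, where $z^{(1)}$ keeps the coordinates with $|u^*_k|\le\kappa^2$. Let $c_0$ be a small constant, which may depend on $R$.

Suppose first that $\|z^{(1)}\|\ge c_0\|z\|$. One of these coordinates has $|z_k|\ge c_0\|z\|/\sqrt R$, and both $u^*$ and $u=u^*+z$ lie in $\mathcal B_k$. Lemma 1(a) gives $|\pi(u)-\pi(u^*)|\le C\sqrt{\ell/n}\,\|z\|_1$. By Lemma 1(d),
$$|u_k\pi(u)-u_k^*\pi(u^*)|\ge c|z_k|-C\kappa^2\sqrt{\ell/n}\,\|z\|_1\ge c_R\|z\|,$$
so (A.12) proves the claim.

Suppose instead that $\|z^{(1)}\|<c_0\|z\|$. Put $f(y)=G(u^*+z^{(1)}+yz^{(2)})$ for $y\in[0,1]$. The coordinates moved by $z^{(2)}$ keep their signs, and every group containing one of them has norm at least $\kappa^2/2$ throughout. The partial derivatives of $P$ in these coordinates are therefore Lipschitz with constant $O(\kappa^{\gamma-2})=o(1)$. The corresponding partial derivatives of $G$ vanish at $u^*$.

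By (A.2) and Lemma 1(c), it follows that $|f'(0)|\le C_R\|z^{(1)}\|\|z^{(2)}\|$ and $f''\ge c\|z^{(2)}\|^2$. Also $f(0)\ge G(u^*)$. For small $c_0$, we conclude that $f(1)-G(u^*)\ge c\|z\|^2$. ∎

### A.4. Proofs of the main results

**Proof of Theorem 1.** Lemma 5 gives $E\min(\Theta_k,n)\le C\kappa^2\log n$ and $\Pr(\max_{k\in\mathcal N}\Theta_k>n)\to0$. By Markov's inequality and (C5), with probability tending to one,
$$\sum_{k\in\mathcal N}\Theta_k\le M_n. \tag{A.13}$$
Work on $\mathcal E$ and this event. Let $u$ be $\zeta$-stable and let $u^*$ be any global minimizer. We compare $u^*$ with a rescaled copy of $u$, chosen to cancel the term $\theta u_0$ in (A.3). Put
$$\rho=\theta(u^*)/\theta(u)=1+o(1),\qquad z=\rho u-u^*=\rho\{u-\theta(u)u_0\}-\{u^*-\theta(u^*)u_0\}.$$
By Lemma 3, each component $V$ of $U$ satisfies $V\subseteq\mathcal N$, $|V|\le R$ and $\|z_V\|\le C_R\kappa$.

*The scale factor.* Let $y=w'u/\sqrt n=\sigma^2+o(1)$. By the mean value theorem and (A.2),
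$$\theta(u^*)-\theta(u)=-b\,w'(u-u^*)/\sqrt n,\qquad 0\le b\le C,\quad b\sigma^2\le1-c.$$
Substituting $u-u^*=z+(1-\rho)u$ gives $(\rho-1)\{\theta(u)-by\}=-b\,w'z/\sqrt n$. Therefore
$$|\rho-1|\le C\|z\|/\sqrt n. \tag{A.14}$$

*The gradients.* Write
$$u-u^*=z+(1-\rho)(u-u_0)+(1-\rho)\sqrt n\beta_0 .$$
Integrate the Jacobian $W$ of $r$ between $u^*$ and $u$. Both parts of Lemma 1(c), together with (A.14), give $\|r(u)-r(u^*)\|_\infty\le\omega\|z\|_1/\sqrt n$. By (A.3), (A.14) and the bound on $\|r\|_\infty$,
$$\|\rho\nabla L(u)-\nabla L(u^*)-a\Sigma z\|_\infty\le\omega\|z\|_1/\sqrt n. \tag{A.15}$$

*Exchanging one component.* No group meets two components of $U$, so $P$ is additive over them. Let $\Delta_V=P(\rho u_V)-P(u_V^*)$. Lemma 5 and (A.4), applied to the change $z_V$ at $u^*$, give
$$\frac{c_R\|z_V\|^2}{\Theta_V}\le\nabla L(u^*)'z_V+\frac a2z_V'\Sigma z_V+\Delta_V+\frac\omega{\sqrt n}\|z_V\|_1^2. \tag{A.16}$$
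At $u$, the change $-z_V/\rho$ replaces $u_V$ by $u_V^*/\rho$ and alters the penalty by $-\rho^{-\gamma}\Delta_V$. Apply stability and (A.4), and multiply by $\rho^2$:
$$-2\zeta\le-\rho\nabla L(u)'z_V+\frac a2z_V'\Sigma z_V-\rho^{2-\gamma}\Delta_V+\frac\omega{\sqrt n}\|z_V\|_1^2. \tag{A.17}$$
These two inequalities and Lemma 3(a) imply $|\Delta_V|\le C_R\kappa\|z_V\|+3\zeta$.

Add (A.16) and (A.17), and use (A.15). The quadratic terms reduce to $-az_V'\Sigma z_{U\setminus V}$, which is at most $n^{-1/2}\|z_V\|_1\|z\|_1$. The penalty terms reduce to $(1-\rho^{2-\gamma})\Delta_V$, which is controlled by (A.14). We obtain
$$\frac{c_R\|z_V\|^2}{\Theta_V}\le\frac\omega{\sqrt n}\|z\|_1\|z_V\|+3\zeta .$$
Since $\Theta_V\ge1$, this implies
$$\|z_V\|_1\le\Theta_V\Big(\frac{\omega}{\sqrt n}\|z\|_1+C_R\sqrt\zeta\Big).$$

Summing over $V$ and using (A.13),
$$\|z\|_1\le\omega n^{-\varepsilon/2}\|z\|_1+C_RM_n\sqrt\zeta .$$
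Hence $\|z\|_1\le C_RM_n\sqrt\zeta$. By (A.14) and $\|u\|\le C\sqrt n$,
$$\|u-u^*\|\le C\|z\|\le\sqrt{n\zeta}.$$
This proves (ii). Taking $u$ to be a second global minimizer proves uniqueness. The rate in (i) is Lemma 2 with $M=s\kappa^2$. ∎

**Proof of Theorem 2.** *The starting point.* Let $v$ be the error of the Lasso solution in Step 1, on the $u$ scale. Lemma 1(a) gives the usual basic inequality (compare Huang et al. (2013)),
$$\mathcal D(v)+\kappa\|v\|_1/2\le2\kappa\|v_S\|_1+1 .$$
Either $\|v\|_1\le4/\kappa$, or $\|v\|_1\le8\sqrt s\|v\|$ and Lemma 1(b) applies. In both cases $\|v\|^2\le Cs\kappa^2$.

After thresholding and rounding, the error has at most $Cs$ nonzero entries and obeys the same bound. By (A.4) and subadditivity, the starting value of $G$ is at most $G(u_0)+Cs\kappa^2\le G(u_0)+M_n$.

*Termination.* This value is polynomial in $n$, and $G\ge0$. Each update gains at least $\eta$, and each search examines at most $\{d(2n/\eta+1)\}^R$ points. The running time is therefore polynomial. Evaluating $G$ to accuracy $\eta/10$ is enough for the argument.

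Let $u$ be the point at the end of Step 3. Any real change of at most $R$ coordinates that lowers $G$ ends in $[-n,n]^d$, by Lemma 2. Round the changed coordinates toward zero onto the grid. This does not raise $P$, and it changes $L$ by at most $2R\eta\sqrt n\max|Z_{ik}|\le n\eta$. So the real change gains at most $2n\eta$.

For large $D$ we also have $\eta^\gamma\ge2n\eta$. Thus $u$ is $2n\eta$-stable, and Theorem 1 gives $\|u-u^*\|\le n\sqrt{2\eta}$.

*The support.* We show that, with probability tending to one, no coordinate satisfies $0<|u_k^*|<1/n$. Fix $k$ and a line of shifts. Suppose that at two positions $t<t'\le t+1$ the data lie in $\mathcal E$, with global minimizers $u^{(1)},u^{(2)}$ whose $k$th coordinates are in $(0,1/n)$.

The penalty is concave and differentiable in $u_k$ on $(0,\infty)$. Stationarity and (A.4) therefore give $G_t(u^{(1)}+ye_k)\le\min G_t+Cy^2$ for $y\in[0,1]$. Between $t$ and $t'$ the linear predictors at this point move by at most $2/n$, so $\pi$ stays bounded below. By (A.11),
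$$\min G_{t'}\le\min G_t+\min_{0\le y\le1}\{Cy^2-cy(t'-t)\}\le\min G_t-c(t'-t)^2.$$
On the other hand, (A.11) gives
$$\min G_t\le G_t(u^{(2)})\le\min G_{t'}+(t'-t)/n .$$
Hence $t'-t\le C/n$. Negative coordinates are handled in the same way, with the direction of the shift reversed. By Lemma 4 and a union bound over $\mathcal N$, the probability of a small nonzero coordinate on $\mathcal E$ is $O(s/n)$.

For large $D$, Step 4 therefore returns exactly the support of $u^*$, with the stated accuracy. The bound on $G_n$ follows from (A.4) and Lemma 3(a), using subadditivity of $P$ when $\gamma>0$ and equality of the supports when $\gamma=0$. ∎

**Proof of Proposition 1.** There are at most $d\{e(\Delta+1)\}^k$ connected sets of size $k$. Since $J\ge d/K$, a random group meets a given one with probability at most $K^2k/d$. A violation of (C6) requires at least $k/(BK)$ of the draws to meet the set. The binomial tail bound makes this probability at most $(eBK^3g/d)^{k/(BK)}$. For large $d$, the total probability is at most
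$$d\sum_{k>R}d^{-\iota k/(2BK)},$$
which tends to zero. ∎

**Proof of Theorem 3.** We use the following known fact. For some $c_1>0$, it is NP-hard to estimate the independence number $\alpha(H)$ of a cubic graph $H$ on $m$ vertices to within $c_1m$. This is the gap form of the APX-hardness result of Alimonti and Kann (2000); note that $\alpha(H)\ge m/4$.

*A scalar problem.* In this proof put $a=1-e^{-1}$, the limiting failure probability, and let
$$f_h(y)=ay^2/2-hy+|y|^\gamma .$$
Let $h_c=\min_{y>0}(ay/2+y^{\gamma-1})$, attained at $y_c>0$. If $|h|<h_c$, the only minimizer of $f_h$ is $0$. Every nonzero minimizer has the sign of $h$. Because minimizers are monotone in $h$, its absolute value lies in $[y_c,|h|/a]$. Fix $h=h_c+ay_c/14$ and write $\min f_h=-g_0<0$.

*The graph problem.* For $y\in\mathbb R^m$, define
$$\Phi(y)=\sum_vf_h(y_v)+\frac a7\sum_{\{v,v'\}\in E(H)}y_vy_{v'}.$$
This function is coercive and lower semicontinuous. At a minimizer, each $y_v$ minimizes $f_{h_v}$, where $h_v=h-(a/7)\sum_{v'\sim v}y_{v'}$. Thus $\|y\|_\infty\le h/a+3\|y\|_\infty/7$. It follows that $h_v\ge h/4$, and so $y\ge0$.

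If $v$ has a nonzero neighbor, then $h_v\le h-ay_c/7<h_c$, which forces $y_v=0$. The support of a minimizer is therefore an independent set, and
$$\min\Phi=-g_0\alpha(H).$$

*The model.* Let $n=m^{\lceil1/\varepsilon\rceil}$. Take $b=\lfloor\sqrt n\rfloor$ for family (a) and $b=1$ for family (b). With $A_H$ the adjacency matrix of $H$, put
$$d=bm,\qquad\Sigma=I+\frac1{7b}A_H\otimes\mathbf 1_b\mathbf 1_b',\qquad\beta_0=\frac{7h}{10a}\frac\kappa{\sqrt n}\mathbf 1_d .$$
The eigenvalues of $\Sigma$ lie in $[4/7,10/7]$, and the model belongs to the required family. Moreover, $a\Sigma u_0=\kappa h\mathbf 1$. Define
$$\Phi_b(x)=\frac a2x'\Sigma x-h\mathbf 1'x+\sum_k|x_k|^\gamma .$$
Choose one coordinate of $x$ independently and uniformly from each of the $m$ blocks, and call the resulting vector $y$. Then $\Phi_b(x)=bE\Phi(y)$. Hence $\min\Phi_b=-bg_0\alpha(H)$, attained at a nonrandom vector $x^\circ$ that is constant on blocks.

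*Comparison with the partial likelihood.* Put $r_n=\kappa\sqrt{d/n}\to0$, and note that $d\le n^{3/5}$ and $\|\beta_0\|=O(r_n)$. Uniformly in $t\le1$,
$$\|S^{(1)}(0,t)\|=O_p(r_n),\qquad\|S^{(2)}(0,t)-S^{(0)}(0,t)\Sigma\|_{\rm op}=o_p(1).$$
The population versions follow from the formula for $s^{(0)}$. The first sampling error is $O_p(\sqrt{d/n})=o_p(r_n)$, by a coordinatewise maximal inequality. The second is $o_p(1)$, by covariance concentration and monotonicity in $t$. The same coordinatewise bound, (A.1) and $\nabla\bar l(\beta_0)=0$ give
$$\|n^{-1}\nabla l_n(0)+a\Sigma\beta_0\|=o_p(r_n).$$

By Chevet's inequality, the $\ell_2\to\ell_3$ norm of the design matrix is $O_p(n^{1/3}+\sqrt d)=O_p(n^{1/3})$. So $n^{-1}\sum_i|\beta'Z_i|^3=O_p(\|\beta\|^3)$ uniformly in $\beta$.

Insert $e^y\ge1+y+y^2/2+y^3/6$ into $S^{(0)}(\beta,t)$ and take logarithms. For each fixed $C'$, uniformly over $\|x\|^2\le C'd$, we get
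$$L(\kappa x)-L(0)\ge\kappa^2\Big\{\frac a2x'\Sigma x-h\mathbf 1'x-o_p(d)\Big\}. \tag{A.18}$$
At the nonrandom point $x^\circ$ we have $\max_i|\beta'Z_i|=o_p(1)$, so the reverse inequality holds there too, with an error of the same order.

For large $C'$, the right side of (A.18) is positive on the sphere $\|x\|^2=C'd$. Convexity of $L$ and $P\ge0$ then give $G(\kappa x)>G(0)$ outside the ball. Consequently,
$$\frac{G(0)-\inf G}{g_0b\kappa^2}=\alpha(H)+o_p(m),$$
uniformly over cubic graphs $H$.

*The reduction.* Given $H$, simulate the data to the required precision, run the supposed algorithm, and evaluate $G_n$ at its output and at zero. This takes time polynomial in $m$. Since $s=bm$, it estimates $\alpha(H)$ to within $\{c_*/g_0+o(1)\}m$ with probability at least $2/3-o(1)$. Taking $c_*=c_1g_0/2$ gives $\mathrm{NP}\subseteq\mathrm{BPP}$. The reduction knows $\Sigma$ and $\beta_0$, so it can supply them to the algorithm. ∎
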